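\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dR}{\mathrm{R}}
\newcommand{\dL}{\mathrm{L}}
\newcommand{\dH}{\mathrm{H}}
\newcommand{\dS}{\mathrm{S}}
\newcommand{\hL}{\hat{\Lambda}}
\newcommand{\hth}{\hat{\theta}}

\begin{document}

\title{Variable screening based on nearly uniformly most powerful\\ measures of skewness and kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-Gaussian variables in a large data set are often sought by ranking the variables on a measure of skewness or kurtosis. Many measures satisfy Oja's criteria, and the best choice appears to depend on the unknown shapes of the variables. We show that when the variables are numerous enough, one choice is nearly best for all shapes at once. Our measures are the gains in Gaussian likelihood obtained by bending the trimmed sample in a prescribed direction. They vanish at the Gaussian distributions and satisfy Oja's criteria for bounded densities, with finite variance if there is no trimming. Against every continuous distribution that is more skewed, longer tailed or shorter tailed than the Gaussian in van Zwet's sense, the corresponding measure nearly matches the best location and scale invariant test that uses the same trimmed sample and knows that distribution. With $n$ observations, the loss is $1/n$ in power and $O(\sqrt{\log n})$ in the square root of the log significance level. No moment or smoothness condition is needed for this comparison. Screening of $p$ variables is therefore uniformly optimal, to first order in $\log p$, when $\log p/\log n\to\infty$. For untrimmed skewness, no method has this property when $p\to\infty$ and $\log p=O(\log n)$.
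\end{abstract}

\noindent\textit{AMS Subject Classification:} 62G10; 62G30; 62G35

\section{Introduction}\label{sec:intro}

A data set with tens of thousands of variables has too many marginal distributions to be looked at. The usual remedy is to sort the variables by a summary of shape and to inspect the ends of the list. Whether a skewed or bimodal variable is ever seen then depends on the summary, because the variable has to outrank a very large number of Gaussian ones.

\citet{An2019} studied this problem for gene expression data. They required a summary to be zero at the Gaussian distributions, to resist outliers, and to satisfy the criteria of \citet{Oja1981}, so that a high rank can be read as skewness or as kurtosis. They investigated two versions of the L-moments of \citet{Hosking1990} with these aims, the Hermite L-moments (HL-moments) of \citet{Decurninge2014} and the Rescaled L-moments (RL-moments). These were compared with the conventional moments, the classical L-moments, and the quantile measures of Bowley and Ruppert. The comparison of screening ability was empirical, and for skewness the leading measure changed with the false discovery rate. This leaves a basic question. \textit{Among all measures of skewness, or of kurtosis, is there one that is best for screening?}

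The known optimality results suggest that there is not. The most powerful invariant test of Gaussianity depends on the alternative. The conventional skewness and kurtosis are locally optimal along particular parametric families \citep{Ferguson1961,Takemura2006}, whereas the distributions that are more skewed than the Gaussian form an infinite dimensional class. Tests for such a class have a long history when the reference distribution is exponential \citep{Barlow1968,Bickel1969}. \citet{Lando2021} study statistics that are monotone in transform orders, and \citet{Lando2025} give tests for an arbitrary reference distribution that are unbiased, consistent and of monotone power. These properties do not say how close a test comes to the best attainable power. On the other side, \citet{Hoeffding1965} and \citet{Bahadur1967} showed that likelihood ratio tests have optimal error exponents in multinomial and regular models, and \citet{Inglot1996} proved intermediate efficiency of data-driven smooth tests of a simple hypothesis. An omnibus test, however, does not tell skewness from kurtosis, which is why \citet{An2019} set aside the Jarque--Bera statistic.

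In this paper we give a positive answer for very large numbers of variables. Our measure of right skewness is the largest gain in Gaussian log likelihood that a concave transformation of the data can produce. It is thus a nonparametric form of the likelihood of \citet{Box1964}; see \citet{McCullagh2021} for a related use of that likelihood. Other shapes of transformation give measures of left skewness, long tails and short tails. Up to a quarter of the sample may be trimmed from each end. The results are as follows.
\begin{enumerate}
\item The sample skewness is monotone under convex transformations of the data. The population measures satisfy Oja's criteria for bounded densities, with finite variance if there is no trimming (Theorems \ref{thm:sample} and \ref{thm:oja}).
\item Each measure nearly attains the power envelope of all invariant tests based on the same trimmed sample, against every continuous distribution lying on its side of the Gaussian in the orderings of \citet{vanZwet1964}. The bound holds in finite samples, with absolute constants (Theorem \ref{thm:main}). It yields uniformly optimal screening of $p$ variables, to first order in $\log p$, when $\log p/\log n\to\infty$.
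\item For untrimmed skewness this growth condition cannot be weakened by any method (Theorem \ref{thm:sharp}).
\item None of the measures compared by \citet{An2019} has this optimality among untrimmed tests. There are variables that all of them rank like Gaussian variables and that our untrimmed measures find among $\exp(n^{0.49})$ Gaussian ones (Theorem \ref{thm:compare}).
\end{enumerate}

The construction closest to ours is the likelihood ratio test of \citet{Barlow1968} for restricted families. With an exponential null the normalized spacings are independent and the likelihood factorizes. The Gaussian likelihood couples all the spacings, and with trimming its location and scale parameters cannot be eliminated in closed form. It is therefore not evident that the likelihood gain respects Oja's criteria. We prove this by a sign change argument, and we then reduce the null distribution to the exponential case.

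Section \ref{sec:math} fixes notation and Section \ref{sec:measures} defines the measures. Their screening ability is analyzed in Section \ref{sec:screen}. Consistency and the effect of outliers are treated in Sections \ref{sec:est} and \ref{sec:robust}. The paper is theoretical, and we have not tried to make the constants small. The proofs are in the Supplementary Material at the end.

\section{Mathematical preliminaries}\label{sec:math}

Let $\cF$ be the class of absolutely continuous distribution functions that increase strictly on the interval where they lie in $(0,1)$. The standard Gaussian distribution function and density are $\Phi$ and $\phi$, and $Z\sim\Phi$. For $F\in\cF$ we write $f$ for the density, $Q=F^{-1}$ for the quantile function and $T=Q\circ\Phi$ for the Gaussian Q--Q plot, so that $T(Z)\sim F$. The words increasing and decreasing are used in the weak sense.

\subsection{Oja's criteria}

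\begin{defn}[\citealp{vanZwet1964,Oja1981}]\label{defn:oja}
Let $F_{a,b}$ be the distribution of $aX+b$, where $X\sim F$ and $a\ne0$. A functional $\theta$ is
\begin{itemize}
\item[a.] a \textit{measure of skewness} if $\theta(F_{a,b})=\mathrm{sign}(a)\theta(F)$, and $\theta(F)\le\theta(G)$ when $G^{-1}\circ F$ is convex;
\item[b.] a \textit{measure of kurtosis} if $\theta(F_{a,b})=\theta(F)$, and $\theta(F)\le\theta(G)$ when $F$ and $G$ are symmetric and $G^{-1}\circ F$ is convex to the right of the center of $F$.
\end{itemize}
\end{defn}

These orderings give four directions $d$ of departure from the Gaussian. Table \ref{tab:dir} defines the corresponding classes $\cC_d\subset\cF$. For example, $\cC_\dR$ contains the lognormal distributions, $\cC_\dH$ contains Tukey's $h$ distributions, and $\cC_\dS$ contains the uniform distributions and all symmetric U-shaped densities. Members of $\cC_\dH$ and $\cC_\dS$ need not be symmetric.

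\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Direction $d$&$F\in\cC_d$ if $T$ is&Shape of the weights\\\hline\hline
R (right skew)&convex&decreasing\\
L (left skew)&concave&increasing\\
H (heavy tails)&concave on $(-\infty,0]$, convex on $[0,\infty)$&increasing, then decreasing\\
S (short tails)&convex on $(-\infty,0]$, concave on $[0,\infty)$&decreasing, then increasing
\end{tabular}
\caption{The four classes of alternatives, and the weights used in Section \ref{sec:measures}.}
\label{tab:dir}
\end{table}

\subsection{Trimmed samples and the power envelope}

Fix an integer $k$ with $0\le k\le n/4$, and put $m=n-2k$ and $N=m-1$. A \textit{configuration} is a vector $x$ with $x_1<\dots<x_m$, and its spacings are $D_i(x)=x_{i+1}-x_i$ for $1\le i\le N$. The \textit{trimmed sample} is the configuration $(X_{k+1:n},\dots,X_{n-k:n})$ of order statistics of a random sample. Under $\Phi$ its density is proportional to $e^{-V(x)}$, where
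\[V(x)=\frac12\sum_{j=1}^mx_j^2-k\log\Phi(x_1)-k\log\Phi(-x_m).\]
Up to a constant, we take the Gaussian log likelihood of the spacings to be
\begin{equation}\label{eq:ell}
\ell(x)=\max_{a>0,\,b\in\mR}\{N\log a-V(ax+b)\}.
\end{equation}

An \textit{invariant test} is a function $\varphi$ of the trimmed sample, with values in $[0,1]$, such that $\varphi(ax+b)=\varphi(x)$ for all $a>0$ and $b\in\mR$. Comparing a measure of skewness or kurtosis with a threshold gives an invariant test. For $k=0$ this covers all such measures, and for $k>0$ all those that ignore the $k$ extreme values on each side.

\begin{defn}
The \textit{power envelope} at $F$ and level $\delta$ is
\[\beta_n^*(F;\delta)=\sup\{E_F\varphi:\ \varphi\text{ is an invariant test and }E_\Phi\varphi\le\delta\}.\]
\end{defn}

Suppose that an invariant test is applied to each variable, and that on average it selects at most one of $p$ Gaussian variables. Then it selects a variable with distribution $F$ with probability at most $\beta_n^*(F;1/p)$, even if it was designed for $F$. This is our benchmark.

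\section{Gaussian Centered likelihood measures}\label{sec:measures}

An increasing transformation of the data multiplies each spacing by a positive weight. For $w\in(0,\infty)^N$, let $w\star x$ be the configuration with first entry zero and spacings $w_iD_i(x)$. The gain in log likelihood, including the Jacobian, is
\begin{equation}\label{eq:gain}
\Gamma_n(w;x)=\sum_{i=1}^N\log w_i+\ell(w\star x)-\ell(x).
\end{equation}
It does not change when $x$ is shifted or rescaled, or when $w$ is rescaled. For $k=0$ it equals $\sum_i\log w_i-N\log\{\mathrm{sd}(w\star x)/\mathrm{sd}(x)\}$.

\subsection{Sample measures}

Let $\cW_{n,d}$ be the set of weight vectors with the shape shown in Table \ref{tab:dir}. For $d=\dH$ this means that $w_1\le\dots\le w_{i}$ and $w_{i+1}\ge\dots\ge w_N$ for some $i$ with $|i-m/2|\le2n/\log n$. For $d=\dS$ the inequalities between the weights are reversed. Put
\[\hL_d=\hL_d(x)=\sup_{w\in\cW_{n,d}}\Gamma_n(w;x)\ge0.\]

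\begin{defn}\label{defn:stat}
The \textit{sample likelihood skewness} is $\hth_\dR=\hL_\dR^{1/2}-\hL_\dL^{1/2}$, and $\hth_\dL=-\hth_\dR$. The \textit{upper} and \textit{lower sample likelihood kurtosis} are $\hth_\dH=\hL_\dH^{1/2}$ and $\hth_\dS=\hL_\dS^{1/2}$.
\end{defn}

Since $\cW_{n,d}$ is a cone,
\begin{equation}\label{eq:program}
\hL_d(x)+\ell(x)=\sup_{w\in\cW_{n,d},\,b\in\mR}\Big\{\sum_i\log w_i-V(w\star x+b)\Big\}.
\end{equation}
This is a concave maximization with linear constraints. For kurtosis it is solved once for each turning point.

Our first theorem says that a given concave transformation gains more on the more skewed of two samples.

\begin{thm}\label{thm:sample}
Let $x$ and $z$ be configurations and put $a_i=D_i(x)/D_i(z)$.
\begin{itemize}
\item[a.] If $(a_i)$ is increasing, then $\Gamma_n(w;x)\ge\Gamma_n(w;z)$ for every decreasing $w$, and the reverse inequality holds for every increasing $w$. In particular $\hth_\dR(x)\ge\hth_\dR(z)$.
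\item[b.] Let $x$ and $z$ be symmetric, let $w_i=w_{m-i}$, and let $(a_i)$ be increasing for $i\ge m/2$. Then $\Gamma_n(w;x)\ge\Gamma_n(w;z)$ if $w$ is decreasing for $i\ge m/2$, and the reverse inequality holds if $w$ is increasing there.
\end{itemize}
\end{thm}
\begin{proof}
The proof is given in Subsection \ref{s:sample}.
\end{proof}

By part a, the distribution of $\hth_\dR$ increases stochastically with the skewness of $F$, at every sample size.

\subsection{Population measures}

Fix $\alpha\in[0,1/4]$ and let $I=(\alpha,1-\alpha)$. Let $\cF_\alpha$ consist of the $F\in\cF$ that have a bounded density and, if $\alpha=0$, a finite variance. For an increasing function $y$ on $I$, extended to the endpoints by limits, put
\begin{align*}
V(y)&=\frac12\int_Iy^2-\alpha\log\Phi(y(\alpha))-\alpha\log\Phi(-y(1-\alpha)),\\
\ell(y)&=\max_{a>0,\,b\in\mR}\{(1-2\alpha)\log a-V(ay+b)\}.
\end{align*}
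The two boundary terms are omitted if $\alpha=0$. Let $\cW_d$ be the set of functions on $I$ that are bounded away from $0$ and $\infty$ and have the shape in Table \ref{tab:dir}, with turning point $1/2$ for kurtosis. With $(w\star Q)(u)=\int_{1/2}^uw\,dQ$, define
\[\Gamma(w;F)=\int_I\log w+\ell(w\star Q)-\ell(Q),\qquad\Lambda_d(F)=\sup_{w\in\cW_d}\Gamma(w;F).\]
The functionals $\theta_d$ are obtained from the $\Lambda_d$ as in Definition \ref{defn:stat}.

Let $J_\alpha(F)$ be the smallest Kullback--Leibler divergence of $F$ from a Gaussian distribution, after each of the tails $(-\infty,Q(\alpha)]$ and $[Q(1-\alpha),\infty)$ has been collapsed to a point. For $\alpha=0$ nothing is collapsed, and $J_0$ is the \textit{negentropy}. It is familiar as an omnibus index of non-Gaussianity \citep{Vasicek1976,Huber1985}.

\begin{thm}\label{thm:oja}
The following statements hold on $\cF_\alpha$.
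\begin{itemize}
\item[a.] The functionals $\theta_d$ are finite, and they are zero at the Gaussian distributions.
\item[b.] $\theta_\dR$ is a measure of skewness, and $\theta_\dH$ and $-\theta_\dS$ are measures of kurtosis.
\item[c.] If $F\in\cC_d$, then $\theta_d(F)=J_\alpha(F)^{1/2}$.
\end{itemize}
\end{thm}
\begin{proof}
The proof is given in Subsection \ref{s:oja}.
\end{proof}

Part c connects our measures with the HL-moments $\eta_r=E\{T(Z)H_{r-1}(Z)\}$, where $H_r$ is the $r$-th Hermite polynomial. Let $T(z)=z+\eps g(z)$ with $g$ Lipschitz. Expanding $J_0(F)=\log\mathrm{sd}\{T(Z)\}-E\log T'(Z)$ and using Parseval's identity gives
\[J_0(F)=\frac12\sum_{r\ge3}\frac{r}{(r-1)!}\Big(\frac{\eta_r}{\eta_2}\Big)^2+O(\eps^3).\]
The HL-skewness and HL-kurtosis each account for one term of this series. On $\cC_d$ the measure $\theta_d$ collects all of the terms, and it still satisfies Oja's criteria.

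\section{Variable screening}\label{sec:screen}

\subsection{Comparison with the power envelope}

The following is our main result.

\begin{thm}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that the following hold for all $n\ge n_0$, all $0\le k\le n/4$, each direction $d$ and all $u\ge0$.
\begin{itemize}
\item[a.] $P_\Phi\big(\hth_d>u+C\sqrt{\log n}\big)\le e^{-u^2}$.
\item[b.] For every $F\in\cC_d$ and every $s$ with $\log n\le s\le n/(\log n)^2$,
\[P_F\big(\hth_d>u-C\sqrt s\big)\ge\beta_n^*\big(F;e^{-u^2}\big)-e^{-s}.\]
\end{itemize}
\end{thm}
\begin{proof}
Parts a and b are proved in Subsections \ref{s:null} and \ref{s:power}.
\end{proof}

The distribution $F$ may depend on $n$. It may be arbitrarily close to the Gaussian, differ from it only far out in a tail, have an unbounded density, or have no mean. There is also no restriction on the level.

Now let $p$ variables be measured on $n$ independent and identically distributed subjects. The variables may depend on one another in any way.

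\begin{cor}\label{cor:screen}
Let $n\ge n_0$, and select the variables with $\hth_d>\sqrt{\log p}+(C+1)\sqrt{\log n}$.
\begin{itemize}
\item[a.] With probability at least $1-1/n$, no Gaussian variable is selected. For $d=\dR$, with the same probability, no variable with distribution in $\cC_\dL$ is selected.
\item[b.] Suppose that $\log p/\log n\to\infty$ and let $\eps>0$. For all large $n$, simultaneously for all $F\in\cC_d$, a variable with distribution $F$ is selected with probability at least $\beta_n^*(F;p^{-1-\eps})-1/n$.
\end{itemize}
\end{cor}
\begin{proof}
For a, use Theorem \ref{thm:main}a with $u=\sqrt{\log p}+\sqrt{\log n}$, the union bound and Theorem \ref{thm:sample}a. For b, use Theorem \ref{thm:main}b with $u^2=(1+\eps)\log p$ and $s=\log n$.
\end{proof}

Thus, if a test tailored to $F$ can find that distribution among $p^{1+\eps}$ Gaussian variables, the single statistic $\hth_d$ finds it among $p$.

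\subsection{The necessary number of variables}

The condition $\log p/\log n\to\infty$ is not an artifact of our statistic. Without it, no measure of skewness is uniformly best.

\begin{thm}\label{thm:sharp}
Let $k=0$, and let $p\to\infty$ with $\log p\le A\log n$ for a constant $A$. There are $\eps>0$, depending only on $A$, and finite sets $\mathcal G_n\subset\cC_\dR$ such that
\[\min_{F\in\mathcal G_n}\beta_n^*(F;p^{-1-\eps})\to1,\]
whereas $\min_{F\in\mathcal G_n}E_F\varphi_n\to0$ for every sequence of tests with $E_\Phi\varphi_n\le1/p$.
\end{thm}
\begin{proof}
The proof is given in Subsection \ref{s:sharp}.
\end{proof}

The reason is that a convex Q--Q plot can bend at about $\log n$ nearly independent places in a tail. The same logarithm appears in testing against the monotone cone in the Gaussian sequence model \citep{Wei2019}.

\subsection{Comparison among skewness and kurtosis estimators}

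We call a statistic \textit{standard} if it is the conventional, L-, RL- or HL- sample skewness or kurtosis, or the sample version of Bowley's or Ruppert's measure, all as defined in \citet{An2019}.

\begin{thm}\label{thm:compare}
Let $k=0$ and $1/2<\gamma<1$. For each direction $d$ there are $F_n\in\cC_d$ and $c>0$ with the following properties.
\begin{itemize}
\item[a.] Samples from $F_n$ and $\Phi$ can be coupled so that the two values of every standard statistic differ by $o_P(n^{-1/2})$.
\item[b.] $P_{F_n}\big(\hth_d>cn^{(1-\gamma)/2}\big)\to1$.
\end{itemize}
\end{thm}
\begin{proof}
The proof is given in Subsection \ref{s:compare}.
\end{proof}

At $\Phi$, each standard statistic has a nondegenerate Gaussian limit at rate $n^{-1/2}$; for the HL- and RL-moments see Theorem 5.1 of \citet{An2019}. By part a, a threshold that Gaussian variables pass with probability tending to zero is also passed under $F_n$ with probability tending to zero. By part b, the rule of Corollary \ref{cor:screen} finds $F_n$ with probability tending to one whenever $\log p=o(n^{1-\gamma})$.

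\section{Estimation of the likelihood measures}\label{sec:est}

Although the sample measures optimize over $N$ weights, they are consistent without smoothing.

\begin{thm}\label{thm:cons}
Let $k=\lfloor\alpha n\rfloor$ and $F\in\cF_\alpha$. For each $d$, $n^{-1/2}\hth_d\to\theta_d(F)$ in probability.
\end{thm}
\begin{proof}
The proof is given in Subsection \ref{s:cons}.
\end{proof}

Combine this with Theorem \ref{thm:oja}c and with Theorem \ref{thm:main} for $u^2=cn$ and $s=\log n$. For fixed $F\in\cC_d\cap\cF_\alpha$, the Gaussian p-value of $\hth_d$ is then $\exp\{-nJ_\alpha(F)+o_P(n)\}$, and $\beta_n^*(F;e^{-cn})\to0$ for $c>J_\alpha(F)$. So $\hth_d$ is optimal in Bahadur's sense throughout this class.

The optimal ranking is also essentially unique on this class. Suppose that another invariant statistic converges in probability to $\tilde\theta(F)$, and that its upper tail p-value has the optimal exponent $J_\alpha(F)$, for every $F\in\cC_d\cap\cF_\alpha$. A p-value is a decreasing function of its statistic, so $\tilde\theta(F)<\tilde\theta(G)$ implies $\theta_d(F)\le\theta_d(G)$ there.

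\section{Robustness}\label{sec:robust}

Moving the $k$ smallest and $k$ largest observations further out does not change our measures. Outliers can still affect a trimmed statistic, since they shift the ranks of the remaining observations. In screening we need to bound this effect on very small probabilities, for which the influence function is not enough.

Let $P$ be the distribution of the trimmed sample under $F\in\cF$. Let $P'$ be its distribution when $n-j$ observations are drawn from $F$ and $j=j_1+j_2\ge1$ outliers are added, of which $j_1$ are among the $k$ smallest values and $j_2$ are among the $k$ largest. The numbers $j_1$ and $j_2$ are fixed. The values of the outliers are otherwise arbitrary and may depend on the data.

\begin{thm}\label{thm:robust}
If $j/\sqrt k\le u\le\sqrt k/2$ and $P(\cE)\le e^{-u^2}$, then $P'(\cE)\le\exp\{-(u-j/\sqrt k)^2\}$.
\end{thm}
\begin{proof}
The proof is given in Subsection \ref{s:robust}.
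\end{proof}

The outliers therefore cost $j/\sqrt k$ on the scale of Theorem \ref{thm:main}. For example, let $k=\lfloor\alpha n\rfloor$ with $\alpha>0$, let $\log p=o(n)$, and let each variable carry at most $j=O(\sqrt n)$ such outliers. If the threshold in Corollary \ref{cor:screen} is raised by $j/\sqrt k$, then part a remains true for large $n$. Under the condition of part b, a variable is still selected with probability tending to one whenever $\beta_n^*(F;p^{-1-\eps})\to1$.

The theorem does not cover contamination inside the retained range. Near ties at the ends of that range, for instance, count as strong evidence of non-Gaussianity. For rounded data one can restrict the weights by $\max_iw_i\le M\min_iw_i$. Theorems \ref{thm:sample} and \ref{thm:main} then hold with the same proofs, with Theorem \ref{thm:main}b limited to those $F$ for which $\sup T'\le M\inf T'$.

\bigskip
\begin{center}
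{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute in Subsections \ref{s:null} and \ref{s:power}.

\subsection{Standardized configurations}

Let $h(y)=\phi(y)/\Phi(-y)=E(Z\mid Z>y)$. We use the standard facts $0<h'<1$ and $E(Z^2\mid Z>y)=1+yh(y)$. The partial derivatives of $V$ are $\psi_j(x_j)$, where
\[\psi_1(y)=y-kh(-y),\qquad\psi_j(y)=y\quad(1<j<m),\qquad\psi_m(y)=y+kh(y).\]
Put $\|y\|_*^2=\sum_jy_j^2+ky_1^2+ky_m^2$, so that the vector of ones has squared norm $n$. The bounds on $h'$ give
\begin{equation}\label{eq:breg}
\tfrac12\|y-x\|^2\le V(y)-V(x)-\sum_j\psi_j(x_j)(y_j-x_j)\le\tfrac12\|y-x\|_*^2.
\end{equation}

The objective in \eqref{eq:ell} has a negative definite Hessian and tends to $-\infty$ at the boundary of its domain. Its maximizer is therefore unique and smooth in $x$. Call $x$ \textit{standardized} if the maximizer is $(1,0)$, that is, if
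\begin{equation}\label{eq:std}
\sum_j\psi_j(x_j)=0,\qquad\sum_jx_j\psi_j(x_j)=N.
\end{equation}
Then $\sum_j(x_j-2t)\psi_j(x_j)=N$ for every real $t$, which can be written as
\begin{equation}\label{eq:moment}
\sum_j(x_j-t)^2+kE\{(Z-t)^2\mid Z<x_1\}+kE\{(Z-t)^2\mid Z>x_m\}=n-1+nt^2.
\end{equation}
Take $t=0$. The quantity $kx_m^2$ is at most the last term on the left if $x_m\ge0$, and at most the first sum if $x_m<0$. The same reasoning applies to $kx_1^2$. Hence
\begin{equation}\label{eq:norm}
\|x\|^2\le n,\qquad\|x\|_*^2\le3n.
\end{equation}

For standardized $x$ and $1\le i\le N$, put
\[A_i(x)=\sum_{j>i}\psi_j(x_j)=-\sum_{j\le i}\psi_j(x_j),\qquad\tau_i(x)=D_i(x)A_i(x).\]
The numbers $\psi_j(x_j)$ increase strictly in $j$ and sum to zero, so $A_i(x)>0$. Summation by parts in \eqref{eq:std} gives $\sum_i\tau_i(x)=N$. For a general configuration, define $\tau_i$ through its standardized version. Differentiating \eqref{eq:ell} at the maximizer gives
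\begin{equation}\label{eq:deriv}
\partial\ell(x)/\partial\log D_i=-\tau_i(x).
\end{equation}
For $k=0$, the $\tau_i/N$ are the masses that the zero bias transform \citep{Goldstein1997} of the centered sample gives to the spacings.

\subsection{Proof of Theorem \ref{thm:sample}}\label{s:sample}

\begin{lem}\label{lem:sign}
Under the assumption on $x$ and $z$ in Theorem \ref{thm:sample}a, there is no $j\in\{2,\dots,N\}$ with $\tau_{j-1}(x)\ge\tau_{j-1}(z)$ and $\tau_j(x)<\tau_j(z)$. Under the assumptions of part b, there is no such $j$ with $j-1\ge m/2$.
\end{lem}

\begin{proof}
We may assume that $x$ and $z$ are standardized and distinct. Let $g$ be the increasing piecewise linear function on $[z_1,z_m]$ with $g(z_j)=x_j$, so that its slopes are the $a_i$. Put $e(y)=g(y)-y$, $e_j=e(z_j)$ and $v_i=A_i(x)/A_i(z)$. Then $\tau_i(x)/\tau_i(z)=a_iv_i$. We start with part a, in which $e$ is convex.

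\textit{Step 1: $e_1>0$ and $e_m>0$.} Each $\psi_j$ is strictly increasing, so the first equation of \eqref{eq:std} shows that the $e_j$ take both signs. Suppose that $e_1\le0$. By convexity $e$ has a zero $t$ with $e\le0$ to its left and $e\ge0$ to its right. Each $x_j$ then lies on the same side of $t$ as $z_j$, and at least as far from $t$. Moreover $x_1\le z_1\le t\le z_m\le x_m$. So the left side of \eqref{eq:moment} is strictly larger for $x$ than for $z$, which is impossible. If $e_m\le0$, there is a zero $t$ with the opposite signs. As $g$ is increasing, each $x_j$ then lies between $t$ and $z_j$, and \eqref{eq:moment} is contradicted again.

Now suppose that
\begin{equation}\label{eq:down}
a_{j-1}v_{j-1}\ge1>a_jv_j.
\end{equation}

\textit{Step 2: $e_j\le0$.} The set $\{l:e_l\le0\}$ is a nonempty interval of indices. If it lies to the right of $j$, then $e_l>0$ for all $l\le j$. This gives $v_{j-1}<1$, and convexity gives $a_{j-1}<1$. If it lies to the left of $j$, then in the same way $v_j>1$ and $a_j>1$. Both cases contradict \eqref{eq:down}.

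\textit{Step 3.} Since $a_{j-1}\le a_j$, \eqref{eq:down} gives $v_j<v_{j-1}$. As $1<j<m$, we have $A_{j-1}(x)=A_j(x)+x_j$, and likewise for $z$. Therefore
\begin{equation}\label{eq:two}
\begin{aligned}
x_j-v_jz_j&=(v_{j-1}-v_j)A_{j-1}(z)>0,\\
x_j-v_{j-1}z_j&=(v_{j-1}-v_j)A_j(z)>0.
\end{aligned}
\end{equation}
With Step 2 this gives $(1-v_j)z_j>0$ and $(1-v_{j-1})z_j>0$. In particular $z_j\ne0$.

Suppose that $z_j>0$. Then $v_j<v_{j-1}<1$, and \eqref{eq:down} gives $a_l\ge a_{j-1}>1>v_j$ for $l\ge j$. By \eqref{eq:two}, $x_l>v_jz_l$ for all $l>j$. Step 1 gives $h(x_m)>h(z_m)>v_jh(z_m)$. Summing these inequalities yields $A_j(x)>v_jA_j(z)$, which contradicts the definition of $v_j$.

Suppose that $z_j<0$. Then $v_{j-1}>v_j>1$, and \eqref{eq:down} gives $a_l\le a_j<1<v_{j-1}$ for $l<j$. By \eqref{eq:two}, $x_l>v_{j-1}z_l$ for all $l<j$. Step 1 gives $h(-x_1)<v_{j-1}h(-z_1)$. Summing yields $-A_{j-1}(x)>-v_{j-1}A_{j-1}(z)$, again a contradiction.

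For part b, both standardized configurations are symmetric about zero, and $e$ is odd and convex on $[0,z_m]$. If $e_m\le0$, then every $x_j$ lies between $0$ and $z_j$, which contradicts \eqref{eq:moment} with $t=0$. So $e_m>0$. Suppose that \eqref{eq:down} holds with $j-1\ge m/2$, so that $z_j>0$. If $e_j>0$, then convexity and $e(0)=0$ give $a_j>1$ and $e_l>0$ for $l>j$. Hence $v_j>1$, contrary to \eqref{eq:down}. So $e_j\le0$, and the case $z_j>0$ of Step 3 applies without change.
\end{proof}

For $0\le t\le1$ let $w^t=(w_i^t)_{i\le N}$. The configurations $w^t\star x$ and $w^t\star z$ have the same spacing ratios $a_i$ as $x$ and $z$. By \eqref{eq:deriv},
\[\Gamma_n(w;x)-\Gamma_n(w;z)=-\int_0^1\sum_i\{\tau_i(w^t\star x)-\tau_i(w^t\star z)\}\log w_i\,dt.\]
The differences in braces sum to zero. In part a, the lemma shows that they are negative up to some index and nonnegative after it. We may subtract from $\log w_i$ its value at that index. Every term of the sum is then nonpositive if $w$ is decreasing, and nonnegative if $w$ is increasing. In part b the differences are symmetric under $i\mapsto m-i$, and the same argument applies from the center outwards.\qed

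\subsection{Proof of Theorem \ref{thm:oja}}\label{s:oja}

Writing out the divergence gives
\begin{equation}\label{eq:J}
J_\alpha(F)=\int_I\log f(Q(u))\,du-\ell(Q)+c_\alpha,
\end{equation}
where $c_\alpha$ depends only on $\alpha$. The integral is bounded above because $f$ is bounded, and below because $J_\alpha\ge0$. Extend $w\in\cW_d$ to $(0,1)$ by positive constants, and let $F_w$ have quantile function $w\star Q$. Its density at its $u$-th quantile is $f(Q(u))/w(u)$. Hence
\[\Gamma(w;F)=J_\alpha(F)-J_\alpha(F_w),\]
and so $0\le\Lambda_d\le J_\alpha<\infty$. This proves a.

We next record an approximation. Let $k=\lfloor\alpha n\rfloor$, and divide $I$ into $m$ equal cells with division points $u_1<\dots<u_N$. Identify a configuration $x^n$ with the step function $Q_n$ that equals $x^n_j$ on the $j$-th cell. Write $Q_n\to Q$ if the convergence is uniform when $\alpha>0$, and if it is locally uniform and in $L^2$ when $\alpha=0$. For $w\in\cW_d$ put $w^n_i=w(u_i)$, using the left limit at $1/2$. Then
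\begin{equation}\label{eq:approx}
Q_n\to Q\quad\text{implies}\quad n^{-1}\ell(x^n)\to\ell(Q)\ \text{ and }\ n^{-1}\Gamma_n(w^n;x^n)\to\Gamma(w;F).
\end{equation}
Indeed, the concave objective in \eqref{eq:ell}, divided by $n$, converges pointwise to its population version, which has a unique maximizer. So the maxima converge. Next, $w$ has countably many discontinuities and $dQ$ has no atoms, so $w\star Q_n\to w\star Q$ pointwise. The increments of $w\star Q_n$ are at most $\sup w$ times those of $Q_n$, so this convergence also holds in the sense above. The Riemann sums of $\log w$ converge as well, and \eqref{eq:approx} follows.

Take for $x^n$ the values of $Q$ at the midpoints of the cells, with $n$ odd. Then $Q_n\to Q$. For $\alpha=0$ the required uniform integrability holds because $Q^2$ at a midpoint is at most twice its average over the cell. The map $G^{-1}\circ F$ sends this configuration for $F$ to the one for $G$. If the map is convex, Theorem \ref{thm:sample}a and \eqref{eq:approx} give $\Lambda_\dR(F)\le\Lambda_\dR(G)$ and $\Lambda_\dL(F)\ge\Lambda_\dL(G)$.

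For kurtosis, note that $\Lambda_d(F)+\ell(Q)$ is the supremum of $\int_I\log w-V(w\star Q+b)$ over the convex set $\cW_d\times\mR$. This objective is concave. If $F$ is symmetric, it is unchanged by $(w,b)\mapsto(w(1-\cdot),-b)$. By averaging, the supremum may be restricted to symmetric $w$. Theorem \ref{thm:sample}b and \eqref{eq:approx} now show that $\Lambda_\dH$ increases and $\Lambda_\dS$ decreases in the ordering of Definition \ref{defn:oja}b. Finally, all $\Lambda_d$ are location and scale invariant, and reflection exchanges $\Lambda_\dR$ and $\Lambda_\dL$ and fixes the other two. This proves b.

Let $F\in\cC_d$, and let $w_M(u)$ be $1/T'(\Phi^{-1}(u))$ truncated to $[1/M,M]$. Then $w_M\in\cW_d$. The slope of the Q--Q plot of $F_{w_M}$ lies between $1$ and $T'$ on $\Phi^{-1}(I)$, and it tends to $1$ as $M\to\infty$. Since $f(T(z))=\phi(z)/T'(z)$, the function $\log T'\circ\Phi^{-1}$ is integrable on $I$. Dominated convergence in \eqref{eq:J} gives $J_\alpha(F_{w_M})\to J_\alpha(\Phi)=0$. Hence $\Lambda_d(F)=J_\alpha(F)$. For $d=\dR$ we also have $\Lambda_\dL(F)\le\Lambda_\dL(\Phi)=0$, and similarly for $d=\dL$. This proves c.\qed

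\subsection{Proof of Theorem \ref{thm:main}a}\label{s:null}

We prove the bound for $\hL_d^{1/2}$, which is at least $\hth_d$. As in the definition of the RL-moments, we rescale the spacings by those of a Gaussian reference configuration.

\textit{Step 1: the reference configuration.} Let $\xi$ minimize the strictly convex function $V(x)-\sum_i\log D_i(x)$, and put $\delta_i=D_i(\xi)$. Then $\xi$ is standardized and symmetric about zero, and $\delta_iA_i(\xi)=1$. For $k=0$ this is the configuration studied by \citet{Hall2014} and \citet{McKeague2016}. We claim that
\begin{equation}\label{eq:delta}
\delta_i\le3/\min(k+i,n-k-i).
\end{equation}
The largest of the $A_i(\xi)$ is $A^*=A_{\lceil m/2\rceil}(\xi)$. All spacings of $\xi$ are at least $1/A^*$, so
\[A^*\ge\sum_{j>\lceil m/2\rceil}\xi_j\ge\frac{m^2-1}{8A^*}.\]
Thus $A^*\ge m/3\ge n/6$. For $i\ge\lceil m/2\rceil$, $A_i(\xi)$ is the sum of $n-k-i$ numbers, namely $\xi_{i+1},\dots,\xi_m$ and $k$ copies of $h(\xi_m)>\xi_m$. Their average increases with $i$, so it is at least $A^*/(n/2)\ge1/3$. This and symmetry prove \eqref{eq:delta}.

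\textit{Step 2: a bound on the statistic.} For a configuration $z$ put $\rho_i=D_i(z)/\delta_i$. Summation by parts gives
\begin{equation}\label{eq:split}
V(z)=V(\xi)+\sum_i(\rho_i-1)+B(z),
\end{equation}
where $\frac12\|z-\xi\|^2\le B(z)\le\frac12\|z-\xi\|_*^2$ by \eqref{eq:breg}. Apply \eqref{eq:split} to $w\star z+b$ in \eqref{eq:program}, and drop its nonnegative remainder. Together with $\ell(z)\ge-V(z)$ this gives
\begin{equation}\label{eq:upper}
\hL_d(z)\le B(z)+\Psi(\rho),\qquad\Psi(\rho)=\sup_{w\in\cW_{n,d}}\sum_i\{\log w_i+(1-w_i)\rho_i\}.
\end{equation}

\textit{Step 3: change of measure.} Let $b$ be the mean of $z-\xi$ with the weights that define $\|\cdot\|_*$. Then $(\rho,b)\in(0,\infty)^N\times\mR$ are affine coordinates for $z$, and $\|z-\xi\|_*^2=nb^2+S(\rho)$ for a quadratic form $S$ in the variables $\rho_i-1$. By \eqref{eq:split}, the density of $(\rho,b)$ under $\Phi$ is proportional to $\exp\{-\sum_i\rho_i-B(z)\}$.

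Let $E_0$ denote expectation when the $\rho_i$ are independent standard exponential variables. By \eqref{eq:delta},
\[E_0S=\sum_i\delta_i^2\,\frac{(k+i)(n-k-i)}{n}\le18\log(en).\]
By Jensen's inequality, the normalizing constant of the density is at least $(2\pi/n)^{1/2}(en)^{-9}$. Let $0<\eps<1$ and $\lambda=1-\eps$. Since $B(z)\ge(z_1-\xi_1)^2/2$, we have $\int e^{-\eps B}\,db\le(2\pi/\eps)^{1/2}$. So \eqref{eq:upper} gives
\begin{equation}\label{eq:mgf}
E_\Phi e^{\lambda\hL_d}\le(n/\eps)^{1/2}(en)^9\,E_0e^{\lambda\Psi}.
\end{equation}

\textit{Step 4: the exponential case.} Consider the supremum in \eqref{eq:upper} over a stretch of $r$ indices on which $w$ is monotone. It is attained at $w_i=1/\hat\rho_i$, where $\hat\rho$ is the monotone least squares fit to $\rho$ in the opposite direction \citep[Section 1.5]{Robertson1988}. Its value is the sum of $l(\bar\rho-1-\log\bar\rho)$ over the blocks of this fit, where $l$ is the length of a block and $\bar\rho$ is its mean. The blocks are the faces of the concave majorant, or of the convex minorant, of the partial sums of $\rho$.

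We use a theorem that goes back to Sparre Andersen and Spitzer; see Theorem 1 of \citet{Abramson2011}. For a random walk with $r$ independent and identically distributed continuous steps, the unordered lengths of these faces are distributed as the cycle lengths of a uniform random permutation of $r$ objects. Given the lengths, the increments over the faces are, up to their order, independent sums of that many steps. \citet{Groeneboom1983} used this representation for related statistics.

By Chernoff's bound, the mean $\bar\rho$ of $l$ standard exponential variables satisfies $P\{l(\bar\rho-1-\log\bar\rho)>y\}\le2e^{-y}$. Each block thus contributes a factor of at most $\kappa=1+2\lambda/\eps$ to the moment generating function at $\lambda$. The generating function of the number of cycles, evaluated at $\kappa$, is
\[\prod_{i=1}^r\Big(1+\frac{\kappa-1}i\Big)\le\exp\{2\log(en)/\eps\}.\]
A weight vector has at most two monotone stretches, and there are at most $n$ turning points. Hence $E_0e^{\lambda\Psi}\le n\exp\{4\log(en)/\eps\}$.

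With \eqref{eq:mgf} this gives $E_\Phi e^{(1-\eps)\hL_d}\le e^{M/\eps}$ for all $0<\eps<1$, where $M=C\log n$. Put $y=u+2\sqrt M$ and $\eps=\sqrt M/y$. Markov's inequality gives
\[P_\Phi(\hL_d>y^2)\le\exp(-y^2+2y\sqrt M)=e^{-uy}\le e^{-u^2}.\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}b}\label{s:power}

By reflection it suffices to treat $d=\dR,\dH,\dS$. Write the trimmed sample as $x_j=T(z_j)$, where $z$ is the trimmed sample of independent standard Gaussian variables $Z_1,\dots,Z_n$. Let $\nu=\#\{i:Z_i\le0\}-k$, and let $\cE$ be the event that
\[\max_j|z_j|\le3\sqrt s,\qquad\min_iD_i(z)\ge e^{-4s},\qquad|\nu-m/2|\le n/\log n.\]
Union bounds and Hoeffding's inequality give
\[P(\cE^c)\le2ne^{-9s/2}+n^2e^{-4s}+2e^{-2n/(\log n)^2}\le4e^{-2s}.\]
For $n\ge n_0$, on $\cE$ we have $1<\nu<N$ and $z_\nu\le0<z_{\nu+1}$.

\textit{Step 1: the true weights are admissible.} Put $w_i=D_i(z)/D_i(x)$, the reciprocal of a secant slope of $T$. For $d=\dR$ these weights decrease. For $d=\dH$ they increase for $i<\nu$ and decrease for $i>\nu$. Also $T'\le1/w_{\nu-1}$ on $(z_\nu,0)$ and $T'\le1/w_{\nu+1}$ on $(0,z_{\nu+1})$, so $w_\nu\ge\min(w_{\nu-1},w_{\nu+1})$. Thus $\nu-1$ or $\nu$ is a turning point. The case $d=\dS$ is the same with the inequalities reversed. So $w\in\cW_{n,d}$ on $\cE$. Since $\ell(w\star x)=\ell(z)\ge-V(z)$,
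\begin{equation}\label{eq:dom}
e^{-V(z)}\prod_iw_i\le\exp\{\hL_d(x)+\ell(x)\}.
\end{equation}

\textit{Step 2: the Jacobian.} We choose two anchor indices $j_1<j_2$ and an index $i_0$ with $j_1\le i_0<j_2$ as follows:
\[(j_1,j_2,i_0)=\begin{cases}(1,2,1)&\text{if }d=\dR,\\(\nu,\nu+1,\nu)&\text{if }d=\dH,\\(1,m,\nu)&\text{if }d=\dS.\end{cases}\]
If $T$ is convex on $[z_{j-1},z_j]$, then $1/T'(z_j)\le w_{j-1}$. If $T$ is concave on $[z_j,z_{j+1}]$, then $1/T'(z_j)\le w_j$. In each of the three cases these inequalities match the indices $j\ne j_1,j_2$ one to one with the indices $i\ne i_0$. Hence, almost surely on $\cE$,
\begin{equation}\label{eq:jac}
\prod_{j\ne j_1,j_2}\frac1{T'(z_j)}\le\prod_{i\ne i_0}w_i.
\end{equation}

\textit{Step 3: the density of a maximal invariant under $F$.} Fix the value of $\nu$, and hence the anchors. Put $\Delta=x_{j_2}-x_{j_1}$ and $y=(x-x_{j_1})/\Delta$. The configuration $y$ has $m-2$ free coordinates, and every invariant test is a function of it. Let $c_{n,k}e^{-V}$ be the density of $z$. The joint density of $(z_{j_1},z_{j_2},y)$ is
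\[c_{n,k}\,e^{-V(z)}\Delta^{N-1}\prod_{j\ne j_1,j_2}\frac1{T'(z_j)}.\]
On $\cE$ we have $1/w_{i_0}=D_{i_0}(x)/D_{i_0}(z)\le e^{4s}\Delta$. Also $\ell(y)=\ell(x)+N\log\Delta$ and $\hL_d(y)=\hL_d(x)$. By \eqref{eq:dom} and \eqref{eq:jac}, on the part of $\cE$ with the given $\nu$ the joint density is at most
\begin{equation}\label{eq:dens}
c_{n,k}\exp\{4s+\hL_d(y)+\ell(y)\}.
\end{equation}
This bound does not involve $F$.

\textit{Step 4: its density under $\Phi$.} Let $\hat y$ be the standardized version of $y$. Under $\Phi$ the density of $y$ is
\begin{align*}
g_0(y)&=c_{n,k}\iint\exp\{N\log a-V(ay+b)\}\,\frac{da\,db}a\\
&=c_{n,k}\,e^{\ell(y)}\iint\exp\{N\log a-V(a\hat y+b)+V(\hat y)\}\,\frac{da\,db}a.
\end{align*}
By \eqref{eq:breg} and \eqref{eq:std}, the last exponent is at least $N(\log a-a+1)-\frac12\|(a-1)\hat y+b\|_*^2$. By \eqref{eq:norm} this is at least $-5$ when $|a-1|\le n^{-1/2}$ and $|b|\le n^{-1/2}$. Hence $c_{n,k}e^{\ell(y)}\le Cn\,g_0(y)$.

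\textit{Step 5: conclusion.} Let $\varphi$ be an invariant test with $E_\Phi\varphi\le e^{-u^2}$. Integrate \eqref{eq:dens} over the anchors, which range over a square of area $36s$. Use Step 4 and sum over the at most $n$ values of $\nu$. For $n\ge n_0$ we obtain
\[E_F\big[\varphi;\ \cE,\ \hL_d\le u^2-10s\big]\le Cn^2s\,e^{4s}e^{u^2-10s}E_\Phi\varphi\le Cse^{-4s}\le e^{-2s}.\]
Therefore
\[P_F\big(\hL_d^{1/2}>u-\sqrt{10s}\big)\ge\beta_n^*\big(F;e^{-u^2}\big)-5e^{-2s}.\]
This settles $d=\dH$ and $d=\dS$. For $d=\dR$, Theorem \ref{thm:sample}a gives $\hL_\dL(x)\le\hL_\dL(z)$. By Subsection \ref{s:null}, $\hL_\dL(z)^{1/2}\le C\sqrt s$ except with probability $e^{-2s}$. Since $6e^{-2s}\le e^{-s}$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{s:sharp}

\textit{Step 1: a family with many bends.} Put $t=\log p$ and $K=\lfloor t/(20A\log256)\rfloor$. For $1\le l\le K$ let $\pi_l=256^{1-l}n^{-3/4}$ and $c_l=\Phi^{-1}(1-\pi_l)$. Then $n^{1/5}\le n\pi_l\le n^{1/4}$. For a vector $\omega$ with nonnegative entries, bounded by a constant that depends only on $A$, put
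\[q_\omega(x)=\sum_{l=1}^K\omega_l(n\pi_l)^{-1/2}(x-c_l)_+,\qquad F_\omega(x)=\Phi(x-q_\omega(x)).\]
Here $\sup q_\omega'\le\eta$ with $\eta=Cn^{-1/10}$. So for large $n$, $\Phi^{-1}\circ F_\omega$ is concave and strictly increasing, and $F_\omega\in\cC_\dR$. The log likelihood ratio and its linear part are
\[r_\omega=\log(f_\omega/\phi)=xq_\omega-q_\omega^2/2+\log(1-q_\omega'),\qquad g_\omega=xq_\omega-q_\omega'.\]
Both vanish for $x<c_1$. Elsewhere $|r_\omega|+|g_\omega|\le C\eta x^2$ and $|r_\omega-g_\omega|\le C\eta^2x^2$.

Gaussian integration by parts gives $E_\Phi g_\omega^2=E_\Phi q_\omega^2+E_\Phi(q_\omega')^2$. Hence $nE_\Phi g_\omega^2=\omega^\top G\omega$, where for $l\le l'$
\[G_{ll'}=(\pi_l\pi_{l'})^{-1/2}\big[\pi_{l'}+E\{(Z-c_l)_+(Z-c_{l'})_+\}\big].\]
Given $Z>c_{l'}$, the overshoot $Z-c_{l'}$ is stochastically smaller than an exponential variable with rate $c_{l'}$. So $16^{|l-l'|}G_{ll'}\in[1,3]$ for large $n$. By Gershgorin's theorem, the eigenvalues of $G$ lie in $[1/2,4]$.

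Let $L_\omega=\exp\sum_ir_\omega(X_i)$. Taylor expansion gives, uniformly in $\omega$ and $\omega'$,
\begin{gather}
E_\omega\log L_\omega=\tfrac12\omega^\top G\omega+o(1),\qquad\mathrm{Var}_\omega\log L_\omega\le\omega^\top G\omega+o(1),\label{eq:lan}\\
\Big(\int\sqrt{f_\omega f_{\omega'}}\Big)^n\le\exp\big\{-\tfrac18(\omega-\omega')^\top G(\omega-\omega')+o(1)\big\}.\label{eq:aff}
\end{gather}
To see this, write the three quantities in terms of $E_\Phi(r_\omega e^{r_\omega}-e^{r_\omega}+1)$, $E_\Phi(r_\omega^2e^{r_\omega})$ and $E_\Phi(e^{r_\omega/2}-e^{r_{\omega'}/2})^2$. Every remainder is at most
\[Cn\eta^3\int_{c_1}^\infty x^6e^{C\eta x^2}\phi(x)\,dx=O\big(n^{-1/20}(\log n)^3\big).\]

\textit{Step 2: a separated subfamily.} Choose $\eps>0$ with $4\eps<\min\{1/256,1/(1280A)\}$, and put $t_1=(1+2\eps)t$ and $M=\lceil e^{4\eps t}\rceil$. For large $n$ we have $M\le2^{K/8}$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsybakov2009}, there are $\sigma^1,\dots,\sigma^M\in\{0,1\}^K$ at Hamming distance at least $K/8$ from each other and from zero. Put $\omega^i=\lambda_i\sigma^i$, with $\lambda_i>0$ chosen so that $(\omega^i)^\top G\omega^i=2t_1$. Then $t_1/(2K)\le\lambda_i^2\le32t_1/K$. In particular the entries are bounded, as required in Step 1, and $\|\omega^i-\omega^{i'}\|^2\ge t_1/16$ for $i\ne i'$. Let $\mathcal G_n$ consist of the distributions $F_i=F_{\omega^i}$, with likelihood ratios $L_i$.

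\textit{Step 3: no test finds all of them.} Let $\cE_i$ be the event that $L_i>L_{i'}$ for all $i'\ne i$. These events are disjoint. By Markov's inequality and \eqref{eq:aff}, $P_{F_i}(\cE_i^c)\le Me^{-t_1/256+o(1)}\to0$. By \eqref{eq:lan}, $\log L_i=t_1+O_P(\sqrt t)$ under $F_i$, uniformly in $i$. If $E_\Phi\varphi_n\le e^{-t}$, it follows that
\[\frac1M\sum_iE_{F_i}\varphi_n\le o(1)+\frac{e^{t_1+\eps t}}M\sum_iE_\Phi(\varphi_n;\cE_i)\le o(1)+e^{-\eps t}\to0.\]

\textit{Step 4: an invariant test finds each of them.} Choose $\lfloor n/\log n\rfloor$ observations at random, and standardize the others by the mean and standard deviation of the chosen ones. Write the standardized values as $aX_j+b$. Reject if $\sum_jr_{\omega^i}(aX_j+b)>(1+3\eps/2)t$. Averaging over the random choice gives an invariant test.

The event $|a-1|+|b|\le n^{-2/5}$ has probability $1-o(e^{-2t})$ under $\Phi$. Its probability under $F_i$ tends to one uniformly, since $F_i$ has mean $O(n^{-3/4})$, variance $1+O(n^{-3/4})$ and a bounded fourth moment. We condition on values $(a,b)$ in this event.

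Let $\phi_{a,b}$ be the density of $aZ+b$. Then
\[Ee^{r_{\omega^i}(aZ+b)}=1+\int_{c_1}^\infty(f_i-\phi)\Big(\frac{\phi_{a,b}}\phi-1\Big)=1+O(\pi_1n^{-2/5}\log n)=1+o(1/n).\]
By Markov's inequality, the size of the test is at most $e^{-(1+\eps)t}$ for large $n$.

Under $F_i$, with probability tending to one, all $|X_j|$ are at most $\log n$, and standardization moves each by at most $\zeta=n^{-2/5}\log n$. The expected number of observations within $\zeta$ of some $c_l$ is $O(Kn\zeta\phi(c_1))=o(1)$. Only $O_P(n^{1/4})$ observations exceed $c_1-\zeta$, and $|r_{\omega^i}'(x)|\le C\eta|x|$ away from the points $c_l$. So standardization changes the sum by $o_P(1)$. By \eqref{eq:lan} the sum equals $t_1\{1+o_P(1)\}$, and the power tends to one uniformly in $i$.\qed

\subsection{Proof of Theorem \ref{thm:compare}}\label{s:compare}

Let $\pi=n^{-\gamma}$ and $c_n=\Phi^{-1}(1-\pi)$. For $d=\dR$ define $F_n$ by $T(z)=z+\lambda(z-c_n)_+$ with $\lambda=1$. The case $d=\dL$ follows by reflection. For kurtosis take $T(z)=z+\lambda\,\mathrm{sign}(z)(|z|-c_n)_+$, with $\lambda=1$ for $d=\dH$ and $\lambda=-1/2$ for $d=\dS$. Couple the samples by $X_i=T(Z_i)$.

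Only $O_P(n\pi)$ order statistics change, each by $O_P(\sqrt{\log n})$. The first four sample L-, RL- and HL-moments have the form $n^{-1}\sum_ic_{ni}X_{i:n}$ with $\max_i|c_{ni}|=O((\log n)^{3/2})$. These, and the first four conventional sample moments, therefore change by $O_P(\pi(\log n)^2)=o_P(n^{-1/2})$. The scale estimates in the denominators have positive limits, so the ratios also change by $o_P(n^{-1/2})$. With probability tending to one, the sample quantiles in Bowley's and Ruppert's measures do not change. This proves a.

For b, let $Y_i$ be the $i$-th largest observation, let $j=\lfloor n\pi/4\rfloor$, and put
\[W=\frac{Y_j-Y_{2j}}{Y_{8j}-Y_{16j}}.\]
Write the $i$-th largest Gaussian observation as $\Phi^{-1}(1-U_{i:n})$, with uniform order statistics $U_{i:n}$. Fix a small $\eps>0$. By Chernoff's bound, with probability at least $1-8e^{-cj}$ we have $|nU_{ij:n}/(ij)-1|\le\eps$ for $i=1,2,8,16$. As $v\to0$,
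\[\sqrt{2\log(1/v)}\,\{\Phi^{-1}(1-av)-\Phi^{-1}(1-bv)\}\to\log(b/a)\]
uniformly for $a$ and $b$ in compact subsets of $(0,\infty)$. On the event above, therefore, $W=1+O(\eps)+o(1)$ for the Gaussian sample. On the same event $U_{2j:n}<\pi<U_{8j:n}$, so passing to the sample from $F_n$ multiplies $W$ by $1+\lambda$. The invariant test that rejects when $|W-1|>1/4$ thus has size at most $e^{-cn\pi}$ and power tending to one. Theorem \ref{thm:main}b with $u^2=cn\pi$ and $s=\log n$ gives the result.\qed

\subsection{Proof of Theorem \ref{thm:cons}}\label{s:cons}

We show that $\hL_d/n\to\Lambda_d(F)$ in probability. For the trimmed sample $x$, we have $Q_n\to Q$ in probability in the sense of Subsection \ref{s:oja}. The spacings $D_i(x)$ are at least the corresponding uniform spacings $D_i'$ divided by $\sup f$. The average of the $(nD_i')^{-1/2}$ converges in probability to a finite constant, by the representation of uniform spacings through exponential variables. Passing to subsequences, we may assume that both convergences hold almost surely, and we fix such an outcome. Then \eqref{eq:approx} gives $\liminf\hL_d/n\ge\Lambda_d(F)$.

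For the upper bound, choose $w^n\in\cW_{n,d}$ with $\Gamma_n(w^n;x)\ge\hL_d-1$. Rescale it and choose $b_n$ so that $y^n=w^n\star x+b_n$ is standardized. Then
\begin{equation}\label{eq:near}
\hL_d\le1+\sum_i\log w_i^n-V(y^n)-\ell(x).
\end{equation}
Put $r_i=D_i(y^n)\min(i,m-i)$. By \eqref{eq:norm}, $\sum_ir_i=\min_b\sum_j|y_j^n-b|\le n$. Since
\[w_i^n=r_i\cdot\frac n{\min(i,m-i)}\cdot\frac1{nD_i(x)},\]
$(w_i^n)^{1/6}$ is at most the mean of the square roots of these three factors. Each square root has a bounded average over $i$. Regard $w^n$ as a step function on $I$ with $N$ equal cells. We have shown that $\int_I(w^n)^{1/6}$ is bounded. So the positive parts of $\log w^n$ are uniformly integrable. By piecewise monotonicity, the $w^n$ are also eventually bounded on each compact subset of $I\setminus\{1/2\}$.

Take a subsequence along which $\hL_d/n$ tends to its upper limit. By Helly's theorem, along a further subsequence, $w^n\to w$ and $y^n\to y$ outside a countable set. Here $w\ge0$ has the shape required in $\cW_d$, and $y$ is increasing. Passing to the limit on compact subsets of $I\setminus\{1/2\}$ shows that $dy=w\,dQ$ there, so $dy\ge w\,dQ$ on $I$. Apply Fatou's lemma in \eqref{eq:near}. For the boundary terms, use the fact that $y_1^n\le y^n(u)\le y_m^n$ for all $u$. We obtain
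\[0\le\limsup\hL_d/n\le\int_I\log w-V(y)-\ell(Q).\]
In particular $\log w$ is integrable.

Choose $b$ so that $\tilde y=w\star Q+b$ vanishes where $y$ changes sign. If $y$ has constant sign, choose $b$ so that $\tilde y$ agrees with $y$ at the endpoint where $|y|$ is smallest. Then $|\tilde y|\le|y|$, and for $\alpha>0$ also $\tilde y(\alpha)\ge y(\alpha)$ and $\tilde y(1-\alpha)\le y(1-\alpha)$. So $V(\tilde y)\le V(y)$. Let $w_M\in\cW_d$ be $w$ truncated to $[1/M,M]$. Since $|w_M\star Q|\le|w\star Q|+|Q-Q(1/2)|$, dominated convergence gives
\[\int_I\log w-V(\tilde y)-\ell(Q)=\lim_{M\to\infty}\Big\{\int_I\log w_M-V(w_M\star Q+b)-\ell(Q)\Big\}\le\Lambda_d(F).\]
This proves the upper bound.\qed

\subsection{Proof of Theorem \ref{thm:robust}}\label{s:robust}

Under $P'$ the trimmed sample consists of the order statistics of ranks $k-j_1+1,\dots,n-k-j_1$ among the $n-j$ observations from $F$. Represent uniform order statistics as ratios of sums of exponential variables. The trimmed sample is then a fixed function of $N$ standard exponential variables and two gamma variables, all independent. The gamma shapes are $k+1$ and $k+1$ under $P$, and $k+1-j_1$ and $k+1-j_2$ under $P'$.

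Let $L$ be the likelihood ratio of these variables, and let $G$ be the logarithm of the gamma function. For $q\ge1$ with $qj\le k/2$,
\[\log E_PL^q=\sum_{i=1}^2\big\{(q-1)G(k+1)-qG(k+1-j_i)+G(k+1-qj_i)\big\}.\]
We have $G''(y)\le1/(y-1)\le2/k$ for $y\ge k/2+1$. Taylor expansion about $k+1-j_i$ therefore bounds the right side by $q(q-1)(j_1^2+j_2^2)/k\le q(q-1)j^2/k$. H\"older's inequality gives
\[\log P'(\cE)\le(q-1)j^2/k-(1-1/q)u^2.\]
The choice $q=u\sqrt k/j$ is allowed by the assumptions on $u$, and it makes the right side equal to $-(u-j/\sqrt k)^2$.\qed

\end{document}
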